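# Sample-Dependent Lifted Saddles of Deep Neural Networks: Sharp Thresholds and Existence for Every Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Luo showed that a parameter of a neural network lifts to sample-dependent saddles of a wider network, for suitably chosen outputs and a sample size that grows with the added widths. We replace their sample size by one that does not depend on the wider network. For scalar output it is within one sample of optimal, and it cannot be lowered in general. For almost all inputs the saddles can be taken strict. For tanh and other bounded odd activations we then show, under a dimension condition, that no choice of outputs or of sample size is needed: every critical point with non-zero loss has such lifts. We also determine all sample-independent lifts of an irreducible tanh network of any depth.

## 1 Introduction

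The loss landscape of a neural network depends on both the architecture and the training samples. The Embedding Principle [13, 14] isolates a part due to the architecture alone: a critical point of a network gives critical points of every wider network, whatever the samples. The wider network may have other critical points with the same output function, whose criticality does depend on the samples.

Zhang, Zhang and Luo [16] call these *sample-dependent lifted critical points*. Their main theorem [16, Theorem 4.2.2] concerns a parameter $\theta$ of a network with $N$ weights and $D$ outputs, whose hidden widths $m_l$ are increased to $\tilde m_l>m_l$. If the sample size satisfies
$$n\ \ge\ \frac{1+D+\sum_{l=2}^L m_l(\tilde m_{l-1}-m_{l-1})+N}{D},\tag{1}$$
then the sample outputs can be chosen so that $\theta$ has a sample-dependent lifted saddle. The bound grows with the wider network, and the outputs are designed for the saddle. This paper addresses both restrictions.

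- **(a)** Under the same hypotheses we replace (1) by $n\ge(1+D+r)/D$, where $r\le N$ is the dimension of the span of the parameter derivatives at $\theta$. For almost all inputs we obtain strict saddles. When $D=1$, the bound $r+2$ cannot be lowered in general (Theorem 4.3, Proposition 4.4).
- **(b)** For bounded odd activations, *every* sample with separated inputs that makes $\theta$ critical with non-zero loss has sample-dependent lifted saddles, provided layer $L-1$ has more than $D$ linearly independent neurons. For irreducible tanh networks we give a necessary and sufficient condition for sample-dependent lifts to exist. It holds for every such sample as soon as $m_{l-1}\neq m_{l+1}$ for some $l$ (Theorems 4.5 and 4.6).
- **(c)** We describe the sample-independent lifts of an irreducible tanh network by explicit matrix equations. All of them come from critical embeddings, at every depth (Theorem 4.2).

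For example, take ten inputs, one output and three hidden layers of width $10$, widened to $1000$. Then (1) asks for $20112$ samples, while (a) asks for at most $312$. For an irreducible tanh network and almost all inputs, the exact threshold is $311$.

## 2 Related Works

**Embedding Principle.** Fukumizu and Amari [5] and Fukumizu et al. [6] studied three ways to add a neuron without changing the output: splitting a neuron, using a zero input weight, and using a zero output weight. We use all three. Embeddings of deep networks are developed in [10, 13, 14]. The equations in Theorem 4.2 are modeled on the general compatible embeddings of [14]; the new statement is that there are no other sample-independent lifts.

**Sample dependence and saddles.** The closest works are [15, 16]. From them we take the detection of saddles through nearby non-critical points of equal loss, and from [16] the choice of outputs from the kernel of a Jacobian. A commented-out paragraph in the source file of [16] suggests using critical embeddings in the earlier layers when layer $L-1$ already separates the inputs. Theorem 4.3 uses this device but needs no such assumption. For one hidden layer, scalar output and odd activation, [15] observes that the critical input weights of a neuron with zero output weight form a hypersurface. Our use of the Borsuk–Ulam theorem extends that observation. Ding, Li and Sun [2] classify the minima and saddles obtained by splitting in one hidden layer with scalar output; those lifts are sample-independent.

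**Identifiability of tanh networks.** Identifiability was established in increasing generality in [11, 3, 12]. Linear independence of the parameter derivatives is due to Fukumizu [4] for one hidden layer and to Grohs and Trödler [7] for deep networks. We claim neither fact as new. We also need to control derivatives at *reducible* parameters of the wider network. For this we combine a pole argument, in the spirit of those papers, with a theorem of Ax [1].

## 3 Preliminaries

A finite list of elements of a real vector space is *separated* if they are non-zero and pairwise distinct up to sign. Standard basis vectors are written $\varepsilon_k$.

### 3.1 Fully Connected Neural Networks

As in [16], networks have no biases and the activation $\sigma:\mathbb R\to\mathbb R$ is analytic and not a polynomial. The widths are $m_0=d,m_1,\dots,m_L,m_{L+1}=D$. A parameter $\theta=(W^1,\dots,W^{L+1})$ has $N$ entries and defines
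$$h^0=x,\qquad z^l=W^lh^{l-1},\qquad h^l=\sigma(z^l),\qquad H(\theta,\cdot)=z^{L+1}.$$
Neuron $k$ of hidden layer $l$ has input weight $w^l_k$ (row $k$ of $W^l$) and output weight $c^l_k$ (column $k$ of $W^{l+1}$). The $D\times m_l$ matrices $B^l=\partial H/\partial z^l$ are functions of $x$, and their columns satisfy
$$B^{L+1}=I,\qquad B^l_k=\sigma'(z^l_k)\,B^{l+1}c^l_k.\tag{2}$$
The parameter derivatives span the *tangent space*
$$T_\theta=\operatorname{span}\{B^l_k\,h^{l-1}_j:\ 1\le l\le L+1,\ k\le m_l,\ j\le m_{l-1}\},$$
a space of functions $\mathbb R^d\to\mathbb R^D$. Put $r=\dim T_\theta\le N$.

A tilde marks a wider network with the same $d,D,L,\sigma$, so $\tilde m_l\ge m_l$. It is *strictly wider* if $\tilde m_l>m_l$ for all $1\le l\le L$.

We call $\theta$ *irreducible* if in each hidden layer the input weights are separated and the output weights are non-zero. Almost every parameter is irreducible.

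### 3.2 Loss Function

For a sample $S=(x_i,y_i)_{i=1}^n$ let $R_S(\theta)=\sum_i\ell(H(\theta,x_i),y_i)$. We keep the hypotheses of [16, Theorem 4.2.2] throughout.

**Assumption 3.1.** The function $\ell\ge0$ is analytic, and each of $\ell(p,q)=0$ and $\partial_p\ell(p,q)=0$ is equivalent to $p=q$. For every $p$, the range of $\partial_p\ell(p,\cdot)$ contains a neighborhood of $0$.

The *errors* are $e_i=\partial_p\ell(H(\theta,x_i),y_i)\in\mathbb R^D$. The loss is non-zero exactly when $e=(e_i)\ne0$. For given $\theta$ and inputs, every $e\in(\mathbb R^D)^n$ is realized, up to a positive factor, by some outputs.

Put $\Lambda_S(f)=\sum_ie_i\cdot f(x_i)$. For every $\tilde\theta$ with the same output function as $\theta$, including $\theta$ itself, the chain rule gives
$$\nabla R_S(\tilde\theta)=0\iff T_{\tilde\theta}\subseteq\ker\Lambda_S.\tag{3}$$

A *saddle* is a critical point that is not a local extremum. It is *strict* if the Hessian has a negative eigenvalue.

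## 4 Sample Independent and Dependent Lifted Critical Points

**Definition** ([16]). Let $\theta$ be critical for $S$. A *lifted critical point* is a critical point $\tilde\theta$ of $R_S$ in the wider network with the same output function as $\theta$. It is *sample-independent* if it is critical for every sample for which $\theta$ is critical, and *sample-dependent* otherwise. The set of sample-independent lifts is denoted by $\tau(\theta)$.

### 4.1 Sample Independent Lifted Critical Points

We first remove the samples from the definition.

**Proposition 4.1 (tangent space criterion).** *We have $\tilde\theta\in\tau(\theta)$ if and only if $\tilde\theta$ has the same output function as $\theta$ and $T_{\tilde\theta}\subseteq T_\theta$.*

*Proof.* Sufficiency follows from (3). Conversely, suppose the output functions agree but $T_{\tilde\theta}\not\subseteq T_\theta$. The functionals $f\mapsto e\cdot f(x)$ separate the points of the finite-dimensional space $T_\theta+T_{\tilde\theta}$, so they span its dual. Some finite sum of them therefore vanishes on $T_\theta$ but not on $T_{\tilde\theta}$. A positive multiple of this sum is a $\Lambda_S$, and (3) gives $\tilde\theta\notin\tau(\theta)$. ∎

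Call $\tilde\theta$ *compatible* with $\theta$ if there are matrices $P_l\in\mathbb R^{\tilde m_l\times m_l}$ and $Q_l\in\mathbb R^{m_l\times\tilde m_l}$, equal to $I$ for $l=0$ and $l=L+1$, with the following properties. Every row of $P_l$ is $0$ or some $\pm\varepsilon_k^{\mathsf T}$, the entries of $Q_l^{\mathsf T}$ vanish wherever those of $P_l$ do, and
$$Q_lP_l=I,\qquad \tilde W^lP_{l-1}=P_lW^l,\qquad Q_l\tilde W^l=W^lQ_{l-1}\qquad(1\le l\le L+1).\tag{4}$$

**Theorem 4.2 (sample-independent lifts, tanh).** *Let $\sigma=\tanh$ and let $\theta$ be irreducible. In every wider network, $\tau(\theta)$ is exactly the set of parameters compatible with $\theta$.*

**Remark.** For compatible $\tilde\theta$, consider the map
$$(U^l)_l\mapsto\big(\tilde W^l+P_l(U^l-W^l)Q_{l-1}\big)_l.$$
It is affine and injective, sends $\theta$ to $\tilde\theta$, and sends every parameter to one compatible with it. The sufficiency part of the proof does not use irreducibility. So this map preserves the output, the span of each layer and criticality, and is a critical embedding of tanh networks.

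It is conjectured in [16, Section 6] that critical embeddings give all sample-independent lifts for one hidden layer. For irreducible tanh networks, with sign changes allowed, this therefore holds at every depth. The example of additional lifts in [16, Section 4.1] starts from a reducible parameter.

*Proof idea.* A forward induction shows that every neuron of $\tilde\theta$ is zero or a signed copy of a neuron of $\theta$. A backward induction determines the output weights. The full proof is in Appendix A.2.

### 4.2 Sample Dependent Lifted Critical Points

We begin with arbitrary activations and arbitrary parameters.

**Theorem 4.3 (sample-dependent lifted saddles, general case).** *Fix any $\theta$ and any strictly wider network, and let*
$$n\ \ge\ \frac{1+D+r}{D}.$$

*(a) For all separated inputs $x_1,\dots,x_n$, there are outputs for which $\theta$ is critical with non-zero loss and has a sample-dependent lifted saddle $\tilde\theta$.*

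*(b) For almost all inputs, the outputs and $\tilde\theta$ can be chosen so that $\tilde\theta$ is a strict saddle, and so that other outputs on the same inputs make $\theta$ critical and $\tilde\theta$ non-critical.*

**Remark.** It is noted in [16] that the saddles found there may have no negative eigenvalue, which is the property used by saddle avoidance results such as [8]. Part (b) supplies it. The smaller threshold $(1+N)/D$ in [16] concerns critical points that may have zero loss. These exist for every $n\geq1$: take any $\tilde\theta$ produced by the theorem and the outputs $y_i=H(\theta,x_i)$.

*Proof idea.* We arrange that only one new neuron imposes conditions on the errors, and that it imposes at most $D$ of them. Strictness follows from uniqueness for a linear differential equation. See Appendix A.2.

**Proposition 4.4 (sharpness).** *Let $D=1$.*

*(a) For any activation and any $\theta$, if $n\le r$, then for almost all inputs no choice of outputs gives a lifted saddle.*

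*(b) Let $\sigma=\exp$ and $L=1$. For all $d$ and $m_1$ there are a parameter $\theta$ with $r=N$ and $N+1$ separated inputs for which no outputs and no wider network give a sample-dependent lifted critical point with non-zero loss.*

The proof is in Appendix A.2. Part (b) shows that, for general activations, a critical point with non-zero loss need not have any sample-dependent lift. Odd activations behave differently.

**Theorem 4.5 (every sample, odd activations).** *Let $\sigma$ be odd and bounded. Let $\theta$ be any parameter such that the components of $h^{L-1}$ span a space of dimension greater than $D$. Let $S$ be any sample with separated inputs for which $\theta$ is critical with non-zero loss. Then every strictly wider network has an unbounded set of sample-dependent lifted saddles for $S$.*

*Proof idea.* The criticality condition for a new last-layer neuron is odd in its input weight, so it has a solution on every sphere. Large solutions violate Proposition 4.1. See Appendix A.2.

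For tanh we can decide exactly which samples have sample-dependent lifts. For a hidden layer $l$ define
$$\varphi_l:\mathbb R^{m_{l-1}}\to\mathbb R^{m_{l+1}},\qquad \varphi_l(w)=\sum_{i=1}^n\sigma\big(w\cdot h^{l-1}(x_i)\big)\,B^{l+1}(x_i)^{\mathsf T}e_i,$$
and let $\varphi_l'$ be its Jacobian matrix. Call $(w,b)\in\mathbb R^{m_{l-1}}\times\mathbb R^{m_{l+1}}$ *trivial* if it equals $(0,0)$ or $(\pm w^l_k,\,t\,c^l_k)$ for some $k$ and some $t\in\mathbb R$.

**Theorem 4.6 (every sample, tanh).** *Let $\sigma=\tanh$, let $\theta$ be irreducible, and fix a strictly wider network. Let $S$ be any sample with separated inputs for which $\theta$ is critical with non-zero loss.*

*(a) There is a sample-dependent lifted critical point for $S$ if and only if, for some hidden layer $l$, the system*
$$\varphi_l(w)=0,\qquad b^{\mathsf T}\varphi_l'(w)=0\tag{5}$$
*has a non-trivial solution. Such a solution gives a sample-dependent lifted saddle if $w\notin\{0,\pm w^l_1,\dots,\pm w^l_{m_l}\}$ or if $\tilde m_l\ge m_l+2$.*

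*(b) If $m_{l-1}\ne m_{l+1}$ for some $1\le l\le L$, then sample-dependent lifted critical points exist for $S$. They include saddles if $m_{l-1}>m_{l+1}$ or if $\tilde m_l\ge m_l+2$.*

*Proof idea.* A non-trivial solution describes one neuron to add. If there is none, the inductions behind Theorem 4.2 force every lifted critical point to be compatible. See Appendix A.2.

**Corollary 4.7 (exact threshold).** *Let $D=1$. Suppose that $\sigma$, $\theta$ and the widths satisfy the hypotheses of Theorem 4.5, or those for saddles in Theorem 4.6(b). For almost all inputs, outputs with a sample-dependent lifted saddle exist if and only if $n\ge r+1$. For irreducible tanh networks, $r=N$.*

*Proof.* If $n\geq r+1$, some $e\ne0$ annihilates $T_\theta$, and the theorems apply. The converse is Proposition 4.4(a). The equality $r=N$ is in Lemma A.5(b); see also [7]. ∎

## 5 Illustration

We give two exact examples with $\sigma=\tanh$, $L=m_1=1$ and $\ell(p,q)=\frac12|p-q|^2$.

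First, the condition on the widths in Theorem 4.6(b) cannot be dropped. Let $d=D$ be arbitrary. Take input weight $\bar w\varepsilon_1$ with $\tanh\bar w=1/\sqrt3$, and output weight $\varepsilon_1$. Take the inputs $\varepsilon_1,2\varepsilon_1,3\varepsilon_1,\varepsilon_2,\dots,\varepsilon_d$ with errors $9\varepsilon_1,-16\varepsilon_1,9\varepsilon_1,\varepsilon_2,\dots,\varepsilon_d$. Then $\varphi_1(w)=(f(w_1),\tanh w_2,\dots,\tanh w_d)$, where
$$f(t)=9\tanh t-16\tanh2t+9\tanh3t=\frac{4u(1-3u^2)^2}{(1+u^2)(1+3u^2)},\qquad u=\tanh t.$$
The zeros of $\varphi_1$ are $0$ and $\pm\bar w\varepsilon_1$. Its Jacobians there are $\operatorname{diag}(4,1,\dots,1)$ and $\operatorname{diag}(0,1,\dots,1)$. So $\theta$ is critical with non-zero loss, and (5) has only trivial solutions. No wider network has a sample-dependent lift for this sample.

Second, a sample-dependent lift can be a local minimum with non-zero loss. Let $d=D=1$ and $H(\theta,x)=\tanh x$. In the network $a_1\tanh(w_1x)+a_2\tanh(w_2x)$ take
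$$\tilde\theta=(a_1,w_1,a_2,w_2)=(1,1,1,0).$$
Then $T_{\tilde\theta}$ has the basis $\tanh x$, $x\tanh'x$, $x$, and the first two span $T_\theta$. Hence $\tilde\theta\notin\tau(\theta)$.

Choose four separated inputs at which these functions give independent vectors $v_1,v_2,v_3\in\mathbb R^4$, and choose $e\ne0$ orthogonal to all three. Both parameters are then critical. Near $\tilde\theta$ put $s=(a_1-1,\,w_1-1,\,a_2w_2)$. The predictions change by $\Delta=\sum_ks_kv_k+O(|s|^2)$, so the loss changes by
$$e\cdot\Delta+\tfrac12|\Delta|^2\ \ge\ (c-C|e|)\,|s|^2,$$
with $c,C>0$ independent of $e$. For small $e$, therefore, $\tilde\theta$ is a local minimum.

This corrects the remark after the proof of [16, Theorem 4.2.1], according to which every sample-dependent lift with one hidden layer and non-zero loss is a saddle. That remark omits neurons with zero input weight. Proposition 4.2.1 of [16] is unaffected.

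## 6 Conclusion and Discussion

The number of samples needed for sample-dependent lifted saddles is bounded in terms of the narrower network alone. For irreducible tanh networks whose widths are not 2-periodic, every critical point with non-zero loss on separated inputs has sample-dependent lifts.

Three questions remain open. We have not shown that Theorem 4.3 is sharp when $D\ge2$. For deep tanh networks with $m_{l-1}=m_{l+1}$ for all $l$, Theorem 4.6(a) decides each sample, but we do not know whether some sample has no sample-dependent lift. Finally, Theorem 4.2 does not cover reducible parameters or other activations.

## A Appendix

### A.1 Preparing Lemmas

We use three published results.

- **Analytic zero sets** [9]. A real analytic function on $\mathbb R^p$ that is not identically zero has a zero set of measure zero.
- **Borsuk–Ulam theorem.** If $p>q$, a continuous odd map $\mathbb R^p\to\mathbb R^q$ has a zero on every sphere centered at $0$.
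- **Ax's theorem** [1, Theorem 3]. Let $F$ be a field of characteristic zero with derivations $\partial_1,\dots,\partial_d$, whose common field of constants is $C$. Let $y_1,\dots,y_q\in F$ be $\mathbb Q$-linearly independent modulo $C$, and let $t_1,\dots,t_q\in F^\times$ satisfy $\partial_jt_k=t_k\,\partial_jy_k$ for all $j,k$. Then $\operatorname{trdeg}_CC(y,t)\ge q+\operatorname{rank}(\partial_jy_k)$.

**Lemma A.1** ([16, Lemma A.1.1]). *If $v_1,\dots,v_n\in\mathbb R^p$ are separated, the functions $w\mapsto\sigma(w\cdot v_i)$ are linearly independent.*

*Proof.* Choose $w$ so that the numbers $w\cdot v_i$ are separated. A relation $\sum_i\alpha_i\sigma(t\,w\cdot v_i)\equiv0$ gives $\sum_i\alpha_i(w\cdot v_i)^s=0$ for the infinitely many $s$ with $\sigma^{(s)}(0)\ne0$. If $\alpha\neq0$, one term dominates as $s\to\infty$, a contradiction. ∎

In particular, the numbers $\sigma(w\cdot v_i)$ are separated for almost every $w$. So separated inputs admit a *separating chain*: functions $g^0=x$ and $g^l=\sigma(u_l\cdot g^{l-1})$ such that $g^l(x_1),\dots,g^l(x_n)$ are separated for every $l$.

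In a wider network, call the first $m_l$ neurons of layer $l$ *old* and the others *new*. Inputs and outputs count as old. Let $E(\theta)$ be the affine space of parameters in which the weights between old neurons are those of $\theta$, the weights from new neurons to old neurons are zero, and the weights into new neurons are arbitrary.

**Lemma A.2.** *(a) Every $\tilde\theta\in E(\theta)$ has the same output function as $\theta$, and*
$$T_{\tilde\theta}=T_\theta+\operatorname{span}\{B^{l+1}_k\,g:\ 1\le l\le L,\ k\le m_{l+1},\ g\text{ a new neuron of layer }l\}.$$

*(b) If the network is strictly wider, the inputs are separated and $R_S(\theta)\ne0$, then every critical point in $E(\theta)$ is a saddle.*

*(c) A critical point in $E(\theta)$ is a strict saddle if $\nabla R_S$ has non-zero derivative there in some direction $v$ parallel to $E(\theta)$.*

*Proof.* (a) The old neurons keep their values. By (2) and downward induction, $\tilde B^l=(B^l,0)$. The formula follows.

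(b) The argument follows [16]. Realize a separating chain by new neurons in layers $1,\dots,L-1$, and let a new neuron of layer $L$ be $\sigma(w\cdot g^{L-1})$. The gradient in its output weight is $\sum_i\sigma(w\cdot g^{L-1}(x_i))e_i$, which is non-zero for some $w$ by Lemma A.1. By analyticity, non-critical points are dense in $E(\theta)$. The loss is constant on $E(\theta)$, and it takes larger and smaller values arbitrarily near a non-critical point. So no point of $E(\theta)$ is a local extremum.

(c) The Hessian $\mathcal H$ satisfies $v^{\mathsf T}\mathcal Hv=0$ and $\mathcal Hv\ne0$, so it is indefinite. ∎

**Lemma A.3.** *Let $K_0$ and $Y$ be Euclidean spaces with $\dim K_0>\dim Y$. Let $\Phi(w):K_0\to Y$ be a linear map depending analytically on $w\in\mathbb R^p$, with $\Phi(\cdot)e\not\equiv0$ for all $e\ne0$. Then, for almost every $w$, we have $\Phi(w)\neq0$, and some $e\in\ker\Phi(w)$ satisfies $\partial_s\Phi(w)e\ne0$ for some $s$.*

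*Proof.* Let $\Psi=(\Phi,\partial_1\Phi,\dots,\partial_p\Phi):K_0\to Y^{p+1}$. Both $\Phi$ and $\Psi$ have their maximal rank on an open set of full measure, and that of $\Phi$ is positive. It suffices to show that the maximal rank of $\Psi$ is larger.

Otherwise, on some ball, $\Phi$ has constant rank and $\ker\Phi=\ker\Psi$. On this ball $\partial_s\Phi=(\partial_s\Phi\,\Phi^+)\Phi$, and the pseudoinverse $\Phi^+$ is continuous. Take $e\ne0$ in the kernel of $\Phi$ at the center. Along every radius, $\Phi(w)e$ solves a homogeneous linear differential equation with initial value $0$. So it vanishes on the ball, and hence everywhere, a contradiction. ∎

For the rest of this subsection, $\sigma=\tanh$. We work in the fraction field of the real analytic functions on $\mathbb R^d$, with the partial derivatives as derivations. Its field of constants is $\mathbb R$. Let $V_0$ be the space of linear forms, and put
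$$V_{l+1}=\operatorname{span}_{\mathbb R}\{\sigma(z):z\in V_l\},\qquad F_l=\mathbb R\big(x_1,\dots,x_d,\ \exp z:\ z\in V_0\cup\dots\cup V_{l-1}\big).$$
Here, and in the next proof, $x_1,\dots,x_d$ are the coordinate functions. We have $V_l\subseteq F_l$. In every network, $z^l_k\in V_{l-1}$, $h^l_k\in V_l$ and $\sigma'(z^l_k)\in F_l$.

**Lemma A.4.** *If $z_1,\dots,z_p\in V_l$ are separated, then the $2p+1$ functions $1$, $\sigma(z_k)$, $\sigma'(z_k)$ are linearly independent over $F_l$.*

*Proof.* We use induction on $l$. The statement for smaller indices gives $V_s\cap F_{s-1}=0$ for $1\le s\le l$. Hence the sum $\mathbb R+V_0+\dots+V_l$ is direct. Choose a $\mathbb Q$-basis $Y_s$ of each $V_s$, with $x_1,\dots,x_d\in Y_0$. Then $Y=Y_0\cup\dots\cup Y_l$ is $\mathbb Q$-linearly independent modulo constants.

Each $y\in Y_s$ lies in $F_s$. It is therefore algebraic over the field generated over $\mathbb R$ by $x$ and finitely many $\exp y'$ with $y'\in Y_0\cup\dots\cup Y_{s-1}$. Consequently, every finite subset of $Y$ lies in a finite set $Y'\subseteq Y$ that contains $x_1,\dots,x_d$ and whose elements are algebraic over $\mathbb R(x,\exp Y')$. The Jacobian of $Y'$ has rank $d$, so Ax's theorem gives
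$$\operatorname{trdeg}_{\mathbb R}\mathbb R(x,\exp Y')\ge|Y'|+d.$$
Thus the coordinates and all $\exp y$, $y\in Y$, are algebraically independent over $\mathbb R$. The field $F_l$ is algebraic over $\mathbb R(x,\exp(Y\setminus Y_l))$. So the $\exp y$ with $y\in Y_l$ are algebraically independent over $F_l$.

Write $2z_k=\sum_{s=1}^q\nu_{ks}\,y_s/M$ with distinct $y_s\in Y_l$ and integers $\nu_{ks}$ and $M\geq1$. The functions $t_s=\exp(y_s/M)$ are algebraically independent over $F_l$. An $F_l$-linear relation among $1,\sigma(z_k),\sigma'(z_k)$ is therefore an identity of rational functions in $t_1,\dots,t_q$.

The vectors $\nu_k$ are separated, so there is $\lambda\in\mathbb Z^q$ for which the integers $n_k=\lambda\cdot\nu_k$ are separated. Substitute $t_s=u^{\lambda_s}$, with $u$ an indeterminate. The relation becomes
$$\gamma+\sum_k\left(\alpha_k\frac{u^{n_k}-1}{u^{n_k}+1}+\beta_k\frac{4u^{n_k}}{(u^{n_k}+1)^2}\right)=0\quad\text{in }F_l(u).$$
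Suppose some $(\alpha_k,\beta_k)\ne0$, and take such a $k$ with $|n_k|$ largest. In an algebraic closure of $F_l$, a primitive $2|n_k|$-th root of unity is a simple zero of $u^{n_k}+1$. It is not a zero of $u^{n_j}+1$ when $|n_j|<|n_k|$. At this point the double pole forces $\beta_k=0$, and then the simple pole forces $\alpha_k=0$, a contradiction. So all $\alpha_k,\beta_k$ vanish, and so does $\gamma$. ∎

For a hidden layer $l$ and a pair $(w,b)$, put
$$T_l(w,b)=\operatorname{span}\big\{\sigma(w\cdot h^{l-1})B^{l+1}_k,\ \ \sigma'(w\cdot h^{l-1})\,h^{l-1}_j\,B^{l+1}b:\ k\le m_{l+1},\ j\le m_{l-1}\big\}.$$
System (5) says exactly that $T_l(w,b)\subseteq\ker\Lambda_S$.

**Lemma A.5.** *Let $\theta$ be irreducible.*

*(a) In each hidden layer, the $z^l_k$ are separated and the $h^l_k$ are linearly independent.*

*(b) Let $1\le l\le L+1$ and $f\in F_{l-1}^{m_l}$. If $B^lf+\sum_{s>l}B^sA^sh^{s-1}=0$ for real matrices $A^s$, then $f=0$ and all $A^s=0$. In particular, the columns of $B^l$ are linearly independent over $\mathbb R$, and $r=N$.*

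*(c) If $T_l(w,b)\subseteq T_\theta$, then $(w,b)$ is trivial.*

*Proof.* (a) If the $h^{l-1}_j$ are independent, separated input weights give separated $z^l_k$. Lemma A.4 then makes the $h^l_k$ independent.

(b) We use downward induction. The case $l=L+1$ is immediate. For $l\le L$, (2) gives $B^lf+B^{l+1}A^{l+1}h^l=B^{l+1}f^*$, where
$$f^*=A^{l+1}h^l+\sum_k\sigma'(z^l_k)f_k\,c^l_k\ \in F_l^{m_{l+1}}.$$
By induction, $f^*=0$ and $A^s=0$ for $s>l+1$. Lemma A.4 over $F_{l-1}$ gives $A^{l+1}=0$ and $f_kc^l_k=0$ for all $k$. Since $c_k^l\neq0$, we get $f=0$. For the last assertions, take $f$ constant, or take $l=1$ and $f=A^1x$.

(c) An element of $T_\theta$ has the form $\sum_sB^sA^sh^{s-1}$. By (2), the terms with $s\le l$ add up to $B^l\xi$ for some $\xi\in F_{l-1}^{m_l}$. So if $f\in F_l^{m_{l+1}}$ and $B^{l+1}f\in T_\theta$, part (b) at index $l+1$ gives
$$f=A^{l+1}h^l+\sum_k\sigma'(z^l_k)\,\xi_k\,c^l_k,\qquad\xi_k\in F_{l-1}.\tag{6}$$
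Let $z=w\cdot h^{l-1}$. Apply (6) to $f=\sigma(z)\varepsilon_1$. Lemma A.4 forces $z=0$ or $z=\pm z^l_k$, so $w=0$ or $w=\pm w^l_k$ by (a).

Now apply (6) to $f=\sigma'(z)h^{l-1}_1b$. If $z=0$, comparing the coefficients of $1$ gives $b=0$. If $z=\pm z^l_k$, comparing the coefficients of $\sigma'(z^l_k)$ gives $h^{l-1}_1b=\xi_kc^l_k$, so $b\in\mathbb Rc^l_k$. ∎

**Lemma A.6.** *Let $\theta$ be irreducible and let $\tilde\theta$ have the same output function. For $1\le l\le L$, put $(P_l)_{ik}=\pm1$ if $\tilde z^l_i=\pm z^l_k$, and $(P_l)_{ik}=0$ otherwise. Then $\tilde B^lP_l=B^l$. In particular, each $h^l_k$ is, up to sign, a neuron of layer $l$ of $\tilde\theta$.*

*Proof.* For $z\in V_l$ and $0\ne y\in V_{l-1}$, let $[z:y]$ be the coefficient of $\sigma(y)$ in $z$, where $\sigma(-y)$ is counted as $-\sigma(y)$. By Lemma A.4 this is well defined and linear in $z$. Put
$$\beta_l(y)=\sum_{i:\ \tilde z^l_i=y}\tilde B^l_i-\sum_{i:\ \tilde z^l_i=-y}\tilde B^l_i.$$
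Since $\sigma'$ is even, (2) gives
$$\beta_l(y)=\sigma'(y)\sum_j[\tilde z^{l+1}_j:y]\,\tilde B^{l+1}_j.$$
For $l=L$ this depends only on the output function. For $l<L$ it equals $\sigma'(y)\sum_{\pm z}[z:y]\,\beta_{l+1}(z)$. Here the sum takes one $z$ from each pair $\pm z$ in $V_l\setminus\{0\}$ and has finitely many non-zero terms.

By downward induction, every $\beta_l$ depends only on the output function. Computing $\beta_l(z^l_k)$ from $\tilde\theta$ and from $\theta$ gives $\tilde B^lP_l=B^l$. By Lemma A.5(b), $B^l_k\ne0$, so no column of $P_l$ is zero. ∎

**Lemma A.7.** *Let $\theta$ be irreducible. Let $U$ be a linear space of functions such that, in every hidden layer, $T_l(w,b)\subseteq U$ holds only for trivial pairs. If $\tilde\theta$ has the same output function as $\theta$ and $T_{\tilde\theta}\subseteq U$, then $\tilde\theta$ is compatible with $\theta$.*

*Proof.* Take $P_l$ from Lemma A.6, and put $P_l=Q_l=I$ for $l=0,L+1$.

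*Forward induction.* Let $1\le l\le L$ and suppose $\tilde h^{l-1}=P_{l-1}h^{l-1}$. Let $w$ be row $i$ of $\tilde W^lP_{l-1}$, so that $\tilde h^l_i=\sigma(w\cdot h^{l-1})$. Since $B^{l+1}=\tilde B^{l+1}P_{l+1}$, we have $T_l(w,0)\subseteq T_{\tilde\theta}\subseteq U$. Hence $w$ is $0$ or some $\pm w^l_k$.

As this holds for every $i$, we get $\tilde W^lP_{l-1}=P_lW^l$ and $\tilde h^l=P_lh^l$. At the output layer, equality of the output functions and Lemma A.5(a) give $\tilde W^{L+1}P_L=W^{L+1}$.

*Backward induction.* Let $1\le l\le L$ and suppose $\tilde B^{l+1}=B^{l+1}Q_{l+1}$. Let $w$ be as above, and let $b$ be column $i$ of $Q_{l+1}\tilde W^{l+1}$. Then
$$\tilde B^l_i=\sigma'(w\cdot h^{l-1})B^{l+1}b.$$
Each $h^{l-1}_j$ is, up to sign, a component of $\tilde h^{l-1}$. Hence $T_l(w,b)\subseteq T_{\tilde\theta}\subseteq U$, and $(w,b)$ is trivial.

Define column $i$ of $Q_l$ to be $0$ if $(w,b)=(0,0)$, and $t\varepsilon_k$ if $(w,b)=(\pm w^l_k,tc^l_k)$. Then $Q_l^{\mathsf T}$ vanishes wherever $P_l$ does, $Q_{l+1}\tilde W^{l+1}=W^{l+1}Q_l$, and $\tilde B^l=B^lQ_l$. Moreover $B^l=\tilde B^lP_l=B^lQ_lP_l$, so $Q_lP_l=I$ by Lemma A.5(b).

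Finally, $Q_1\tilde W^1=Q_1P_1W^1=W^1$. This proves all of (4). ∎

### A.2 Proof of Results

For fixed $\theta$ and inputs, let
$$K=\Big\{e\in(\mathbb R^D)^n:\ \sum_ie_i\cdot f(x_i)=0\text{ for all }f\in T_\theta\Big\}.$$
By (3), these are the errors for which $\theta$ is critical. We have $\dim K\ge nD-r$.

**Proof of Theorem 4.2.** Let $\tilde\theta$ be compatible with $\theta$. Since $\sigma$ is odd, $\sigma(P_lz)=P_l\sigma(z)$. So (4) gives $\tilde z^l=P_lz^l$ and $\tilde h^l=P_lh^l$, and the output functions agree.

Since $\sigma'$ is even and $Q_l^{\mathsf T}$ vanishes wherever $P_l$ does,
$$Q_l\operatorname{diag}\sigma'(\tilde z^l)=\operatorname{diag}\sigma'(z^l)\,Q_l.$$
With (2) and (4), downward induction gives $\tilde B^l=B^lQ_l$. Thus $T_{\tilde\theta}\subseteq T_\theta$, and $\tilde\theta\in\tau(\theta)$ by Proposition 4.1.

The converse follows from Proposition 4.1 and Lemma A.7 with $U=T_\theta$, whose hypothesis is Lemma A.5(c). ∎

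**Proof of Theorem 4.3.**

*Step 1: choice of a layer.* If $h^{l-1}$ is a constant function of $x$, then so are $h^s$ and $B^s$ for all $s\ge l$. Let $j\in\{1,\dots,L\}$ be the largest index for which one of the following holds:

- (i) $h^{j-1}$ is not constant;
- (ii) $h^{j-1}$ is constant and the constant matrix $B^j$ has rank less than $D$.

The index $1$ satisfies (i), so $j$ exists. By maximality, and since $B^{L+1}=I$, every $B^l$ with $l>j$ is a constant matrix of rank $D$.

*Step 2: a family $\tilde\theta(w)\in E(\theta)$.* In case (i), put $u=h^{j-1}$. In case (ii), realize a separating chain by one new neuron in each of the layers $1,\dots,j-1$, and put $u=g^{j-1}$.

In both cases, let one new neuron of layer $j$ be $\sigma(w\cdot u)$. Let every remaining new neuron copy the input weight of an old neuron of its layer. By Lemma A.2(a), the copies add nothing to the tangent space. Define
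$$\Phi(w)e=\sum_i\sigma\big(w\cdot u(x_i)\big)\,e_i.$$
The gradient of the loss in the weights from the neuron $\sigma(w\cdot u)$ to the old neurons of layer $j+1$ is
$$(B^{j+1})^{\mathsf T}\,\Phi(w)e,\tag{7}$$
and $(B^{j+1})^{\mathsf T}$ is injective.

*Step 3: a space of errors.* In case (i), put $K_0=K$ and $Y=\mathbb R^D$. Then $\dim K_0\ge nD-r>\dim Y$.

In case (ii), choose $b\ne0$ with $b^{\mathsf T}B^j=0$, and put $Y=\mathbb Rb$ and $K_0=K\cap Y^n$. By (2), $b^{\mathsf T}B^l\equiv0$ for all $l\le j$. So the chain imposes no criticality condition on errors in $Y^n$.

For $l>j$, both $B^l$ and $h^{l-1}$ are constant. Hence $b\cdot f$ is constant for every $f\in T_\theta$, and $\dim K_0\ge n-1$. This exceeds $\dim Y$ if $n\geq3$.

The bound on $n$ leaves only the case $n=2$, in which $r<D$. Then $h^{l-1}=0$ for all $l>j$, since otherwise $T_\theta$ would contain all constant functions. So $b\cdot f=0$ on $T_\theta$, and $\dim K_0=2$.

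In all cases, $\Phi(w)$ maps $K_0$ to $Y$ and $\dim K_0>\dim Y$. For errors $e\in K_0$, the parameter $\theta$ is critical, and $\tilde\theta(w)$ is critical if and only if $\Phi(w)e=0$.

*Step 4: the $u(x_i)$ are separated.* In case (ii) this holds by construction. In case (i) it holds for almost all inputs, because $u$ is not constant, so none of the analytic maps $u(x_i)$ and $u(x_i)\pm u(x_k)$, $i\neq k$, vanishes identically.

By Lemma A.1, $\Phi(\cdot)e\not\equiv0$ for $e\neq0$. Choose $w$ and $e$ by Lemma A.3, and choose outputs realizing a positive multiple of $e$. The loss is non-zero and $\tilde\theta(w)$ is critical. By (7) and Lemma A.2(c), it is a strict saddle.

Since $\Phi(w)\ne0$, some other error vector in $K_0$ makes $\theta$ critical and $\tilde\theta(w)$ non-critical. This proves (b), and also (a) for these inputs.

*Step 5: the remaining separated inputs.* These occur only in case (i), where the family $\tilde\theta(w)$ does not depend on the inputs. Step 4, applied to other inputs, gives a $w$ with $\tilde\theta(w)\notin\tau(\theta)$.

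For the given inputs, $\Phi(w)$ has a non-zero kernel vector in $K_0$ by Step 3. Outputs realizing a positive multiple of it make $\theta$ and $\tilde\theta(w)$ critical with non-zero loss. By Lemma A.2(b), $\tilde\theta(w)$ is a saddle. ∎

**Proof of Proposition 4.4.** (a) Since $n\le r$, the evaluation map $T_\theta\to\mathbb R^n$ is onto for some inputs. By analyticity of its minors, it is onto for almost all inputs. Then $K=0$, so every lifted critical point has zero loss and is a global minimum.

(b) Write $m=m_1$, $x=(s,y)\in\mathbb R\times\mathbb R^{d-1}$ and $w=(t,v)$. Take $H(\theta,x)=\sum_{k=1}^m\exp(ks)$, with input weights $w_k=(k,0)$. Then $T_\theta$ consists of the sums $\sum_kp_k(x)\exp(ks)$ with $p_k$ affine. So $r=N=(d+1)m$.

Put $\varphi_e(w)=\sum_ie_i\exp(w\cdot x_i)$. We have $e\in K$ exactly when $\varphi_e$ and its gradient vanish at all $w_k$.

Let $\eta_1,\dots,\eta_d\in\mathbb R^{d-1}$ be the vertices of a simplex with barycenter $0$. Start with the $2m+d$ inputs
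$$(i,0)\quad(0\le i<2m),\qquad(2m,\eta_j)\quad(1\le j\le d).$$
For $e\in K$, the $v$-derivatives force the last $d$ errors to be equal. Also $\varphi_e(t,0)$ is a polynomial in $\exp t$ of degree at most $2m$ with $m$ prescribed double roots. Hence $K$ is one-dimensional, and $\varphi_e$ is a multiple of
$$\psi(t,v)=\prod_{k=1}^m(\exp t-\exp k)^2+\exp(2mt)\Big(\frac1d\sum_{j=1}^d\exp(v\cdot\eta_j)-1\Big).$$
By Jensen's inequality the second term is non-negative and vanishes only for $v=0$. So the zeros of $\psi$ are exactly the $w_k$.

The evaluation map has rank $2m+d-1\le N$. Add inputs one at a time, each raising the rank by one, until the rank is $N$. We now have $N+1$ distinct inputs, and $K$ is spanned by the same vector extended by zeros.

A generic common translation makes the inputs separated. It leaves $K$ unchanged, since $T_\theta$ is translation invariant, and it multiplies $\varphi_e$ by a positive function.

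At any lifted critical point with non-zero loss, the derivatives in the output weights show that every input weight is a zero of $\psi$. So every input weight is one of the $w_k$, and $T_{\tilde\theta}\subseteq T_\theta$. By Proposition 4.1 the lift is sample-independent. ∎

**Proof of Theorem 4.5.** Put $u=h^{L-1}$ and $V=\operatorname{span}\{u(x):x\in\mathbb R^d\}$. Then $\dim V>D$, and $u(0)=0$ because $\sigma$ is odd.

For $w\in V$, let $\tilde\theta(w)\in E(\theta)$ have one new neuron $\sigma(w\cdot u)$ in layer $L$, with all other new neurons copying old ones. By Lemma A.2(a),
$$T_{\tilde\theta(w)}=T_\theta+\sigma(w\cdot u)\,\mathbb R^D.$$
So $\tilde\theta(w)$ is critical exactly when $\sum_i\sigma(w\cdot u(x_i))e_i=0$. The left side is a continuous odd map $V\to\mathbb R^D$. By the Borsuk–Ulam theorem it has a zero on every sphere centered at $0$, and by Lemma A.2(b) each zero gives a saddle.

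It remains to show that $Z=\{w\in V:\tilde\theta(w)\in\tau(\theta)\}$ is bounded. By Proposition 4.1, the functions $\sigma(w\cdot u)$ with $w\in Z$ lie in a fixed finite-dimensional space of continuous functions. They are uniformly bounded, so they are equicontinuous on the closed unit ball. They all vanish at $0$.

Fix $t_0>0$ with $\sigma(t_0)\ne0$. There is a ball $O$ about $0$ on which $|\sigma(w\cdot u)|<|\sigma(t_0)|$ for all $w\in Z$. On the connected set $O$, the function $w\cdot u$ takes the value $0$ and omits $\pm t_0$. Hence $|w\cdot u|<t_0$ on $O$. By analyticity $u(O)$ spans $V$, so $Z$ is bounded. ∎

**Proof of Theorem 4.6.** (a) Suppose (5) has only trivial solutions in every layer. By (3) and Lemma A.7 with $U=\ker\Lambda_S$, every lifted critical point is compatible with $\theta$. By Theorem 4.2 it is sample-independent.

Conversely, let $(w,b)$ be a non-trivial solution in layer $l$. Form $\theta^+$ by adding one neuron to that layer, as follows.

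1. If $w\notin\{0,\pm w^l_1,\dots,\pm w^l_{m_l}\}$, replace $b$ by $0$. The pair is still a non-trivial solution. Give the new neuron input weight $w$ and output weight $0$.
2. If $w=0$, give it input weight $0$ and output weight $b$.
3. If $w=\pm w^l_k$, give it input weight $w^l_k$ and output weight $b$, and replace $c^l_k$ by $c^l_k-b$.

In each case $z^{l+1}$ is unchanged as a function of $h^{l-1}$. So the output function is unchanged, as are $h^s$ and $B^s$ for all $s\ne l$. Differentiating in the weights into and out of layer $l$, and using $T_l(-w,b)=T_l(w,b)$, we get
$$T_{\theta^+}=T_\theta+T_l(w,b).$$

Pad $\theta^+$ with zero weights to obtain a parameter $\tilde\theta$ of the wider network. Since $\sigma(0)=0$, Lemma A.2(a) gives $T_{\tilde\theta}=T_{\theta^+}$. By (3) and (5), $\tilde\theta$ is critical for $S$. By Lemma A.5(c) and Proposition 4.1, it is sample-dependent.

In case 1 we have $\tilde\theta\in E(\theta)$, so it is a saddle by Lemma A.2(b). If $\tilde m_l\ge m_l+2$, the wider network is strictly wider than that of $\theta^+$. Since $\tilde\theta\in E(\theta^+)$, the same lemma then gives a saddle in all three cases.

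(b) If $m_{l-1}>m_{l+1}$, the odd map $\varphi_l$ has a zero $w$ with $|w|>\max_k|w^l_k|$, by the Borsuk–Ulam theorem. Then $(w,0)$ is a non-trivial solution of (5) that falls under case 1.

If $m_{l-1}<m_{l+1}$, the matrix $\varphi_l'(0)$ has more rows than columns, so $b^{\mathsf T}\varphi_l'(0)=0$ for some $b\ne0$. Since $\varphi_l(0)=0$, the pair $(0,b)$ is a non-trivial solution.

In both situations the conclusion follows from (a). ∎
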